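# When Is ARO Just Muon? Equilibria and Cycles of the Sinkhorn-Informed Rotation

Claude

*Autonomous unpublished manuscript*

> **Abstract.** Gong et al. proposed Adaptively Rotated Optimization (ARO) as a source of matrix updates beyond orthogonalization. Its default instance, ARO-Sinkhorn, refreshes a rotation with one QR step per iteration. We ask what that iteration computes. Under exact Sinkhorn scaling, **every equilibrium update is close to Muon's polar factor**: the squared Frobenius distance is at most a log-capacity gap that depends only on the row space of the momentum. The gap is zero for square matrices. For a uniformly random $m$-dimensional row space its mean is at most $\log m+2$, while the update has squared norm $m$. With two computable error terms, the bound also covers truncated Sinkhorn and holds at every training step. However, **the equilibrium need not be reached**, even if the momentum is frozen. The published five-step rule has attracting cycles of every period on $6\times6$ matrices. The exact rule has attracting 4-cycles with arbitrarily large spectral norm on square matrices, where Muon is the only equilibrium update.

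## 1 Introduction

Muon [1] replaces a momentum matrix $M$ by its polar factor. Gong et al. [2] read this as a base optimizer $f$ applied in a rotated basis, and let $f$ take part in choosing the basis:
$$R_t=\mathrm{QR}\big(M_t f(R_{t-1}^\top M_t)^\top\big),\qquad Z_t=R_tf(R_t^\top M_t).$$
The weights then move along $-Z_t$. With the Sinkhorn normalization of [3] as $f$, they report a speedup of 1.1–1.15 over Muon in language model pretraining.

When $f$ is row normalization, the rule is power iteration and its equilibrium update is Muon's [2, §3.4]. For Sinkhorn normalization, Figure 2 of [2] shows a non-orthogonal update on a Gaussian matrix, and an orthogonal one if the eigen-rotation is used instead. This could mean that ARO aims at a different target. It could also mean that ARO has not reached the same one.

> *If the momentum is held fixed, where does the ARO rotation settle, and does it have to settle at all?*

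### 1.1 Key insights: a reweighted power iteration

Sinkhorn normalization multiplies its input by diagonal matrices, $f(X)=AXD$, and QR discards $A$. ARO-Sinkhorn is therefore power iteration on $MDM^\top$, with $D$ depending on the current rotation. At an equilibrium, $MZ^\top$ is symmetric positive definite, as it is for the polar factor. This lets us compare the two updates through a determinant. We address three questions.

> **Q1:** How far from Muon can an equilibrium be?
>
> **Q2:** Which equilibria are stable, and at what rate do they attract?
>
> **Q3:** Can the feedback through $D$ prevent convergence?

### 1.2 Contributions

- **A bound on the distance to Muon.** Theorem 1 bounds it by three terms: uneven leverage scores, unfinished scaling, and rotation lag. The bound involves no condition number or spectral gap.
- **All equilibria for square matrices.** For exact or alternating Sinkhorn they are the singular bases. Theorem 2 determines their stability and local rate.
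- **Robust non-convergence.** Theorems 3 and 4 give open sets of matrices and initial rotations on which the update never converges.

| Sinkhorn rule | Equilibrium update, square $M$ | Attracting cycles, square $M$ |
|---|---|---|
| Exact | Muon | period 4 |
| Alternating, $L$ passes | Muon, for every $L$ | period 4, for large $L$ |
| Simultaneous, $L=5$ (used in [2]) | Muon, up to the scaling residual | every period |

## 2 Warmup: ARO-Sinkhorn with Frozen Momentum

Throughout, $M\in\mathbb R^{m\times n}$ has rank $m\le n$ and no zero column, and $\mathrm{Polar}(M)=(MM^\top)^{-1/2}M$. For orthogonal $R$, put
$$X=R^\top M,\qquad F=f(X)=AXD,\qquad Z=RF,$$
where $A,D$ are positive diagonal and the overall scale is fixed by $\|F\|_F^2=m$.

**Three Sinkhorn rules.** Let $B=X\odot X$. Operations on vectors are entrywise. A row normalization followed by a column normalization acts on the squared column multipliers as
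$$\mathcal S(c)=1/\big(B^\top(1/(Bc))\big).$$
Rescaling the rows of $X$ does not change $\mathcal S$. We take $A^2\propto\mathrm{Diag}(r)$ and $D^2\propto\mathrm{Diag}(c)$, with one of the following choices.

- *Alternating* [3]: $c=\mathcal S^L(\mathbf 1)$ and $r=1/(B\,\mathcal S^{L-1}(\mathbf 1))$.
- *Simultaneous* [2, Algorithm 1]: $(r,c)=(r_L,c_L)$, where $r_0=\mathbf 1$, $c_0=\mathbf 1$, $r_{k+1}=1/(Bc_k)$ and $c_{k+1}=1/(B^\top r_k)$.
- *Exact*: $F\odot F$ is **balanced**, meaning that its row sums are $1$ and its column sums are $m/n$. This rule is defined where such $A,D$ exist, and $F$ is then unique.

**The rotation map.** In all three cases,
$$\Phi(R)=\mathrm{QR}(MF^\top)=\mathrm{QR}(MDM^\top R).\tag{1}$$
The signs of the columns of $R$ do not affect $Z$, so we ignore them. Thus $R$ represents a *flag*, the nested spans of its leading columns.

An **equilibrium** is a fixed point of $\Phi$. This means that $XF^\top=XDX^\top A$ is upper triangular. Since $XDX^\top$ is symmetric,
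$$R\text{ is an equilibrium}\iff XDX^\top\text{ is diagonal}.\tag{2}$$
A periodic orbit is **attracting** if the Jacobian of its return map has spectral radius below one. Such an orbit attracts an open set and survives $C^1$-small changes of the map.

**Proposition 1.** *The two finite rules always have an equilibrium. The exact rule has one whenever all $m\times m$ minors of $M$ are nonzero.*

All proofs are in the appendix.

## 3 How Far Is ARO-Sinkhorn from Muon?

**Forster gap.** Define
$$\Delta(M)=\sup_{g\in\mathbb R^n}\Big\{\frac mn\sum_jg_j-\log\frac{\det(M\,\mathrm{Diag}(e^g)M^\top)}{\det(MM^\top)}\Big\}.$$
This is the optimal value of the concave program for Forster's radial isotropic position [4, 5]. It depends only on the row space of $M$. The gradient of the objective at $g=0$ is $m/n-\ell_j$, where the *leverage score* $\ell_j$ is the squared norm of column $j$ of $\mathrm{Polar}(M)$. So $\Delta\ge0$, with equality exactly when all $\ell_j$ agree. In particular, $\Delta=0$ if $m=n$.

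**Scaling residual.** Write $\mathrm{KL}(P'\|P)=\sum P'_{ij}\log(P'_{ij}/P_{ij})$ and define
$$\varepsilon=\min\{\mathrm{KL}(P'\,\|\,F\odot F):\ P'\ge0\text{ balanced}\}.$$
This is zero for the exact rule. Both $\Delta$ and $\varepsilon$ are allowed to be infinite.

**Rotation lag.** Let $T$ be the diagonal part of $XF^\top$, let $\Theta=T^{-1}XF^\top$, and define
$$\tau=\max\{\|\Theta-I\|_F,\ \|\Theta^{-1}-I\|_F\}.$$
By (2), $\tau$ vanishes exactly at equilibria.

**Theorem 1 (Distance to Muon).** *For every orthogonal $R$ and all positive diagonal $A,D$ with $\|F\|_F^2=m$,*
$$\boxed{\ \|Z-\mathrm{Polar}(M)\|_F\le\sqrt{\Delta(M)+\varepsilon}+3\tau.\ }$$
*If $\tau=0$, the cosine of the angle between $Z$ and $\mathrm{Polar}(M)$ is at least $\exp\big(-(\Delta+\varepsilon)/(2m)\big)$. The constant $1/2$ in this exponent cannot be reduced.*

**Corollary 1.** *Under the exact rule, every equilibrium satisfies*
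$$\sum_j\big(\sqrt{\ell_j}-\sqrt{m/n}\big)^2\le\|Z-\mathrm{Polar}(M)\|_F^2\le\Delta(M).$$
*Hence its update equals Muon's if and only if the leverage scores are equal. If the row space of $M$ is uniformly distributed, then $\mathbb E\,\Delta(M)\le\log m+2$, whatever the singular values and the aspect ratio.*

For example, with $m=4096$ and a uniformly random row space, the expected cosine at equilibrium exceeds $0.998$.

> **Remark 1 (Changing momentum).** Theorem 1 does not use how $R$ was obtained. It applies to $(M_t,R_t)$ at each step of a training run, including with the five-step rule.

> **Takeaway: on a square layer, any difference between ARO-Sinkhorn and Muon comes from unfinished scaling or rotation lag. On a wide layer, uneven leverage is the only other source.**

## 4 Equilibria of Square Matrices

For square matrices, truncating the alternating rule does not move the equilibria.

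**Theorem 2.** *Let $m=n\ge2$. Use the exact rule, or the alternating rule with any $L\ge1$.*

1. *The equilibria are precisely the left singular bases of $M$, and each gives $Z=\mathrm{Polar}(M)$. The same holds for the simultaneous rule with odd $L$ if the columns of $M$ have equal norms.*
2. *Let $M=U\,\mathrm{Diag}(s_1,\dots,s_m)V^\top$, with distinct singular values in any order. For the exact rule, assume that the bipartite graph of nonzero entries of $V$ is connected. Then the Jacobian of $\Phi$ at $U$ has the real eigenvalues*
$$1-\theta_{ij}\big(1-s_i^2/s_j^2\big),\qquad i>j,$$
*for some $\theta_{ij}\in[\tfrac12,1]$.*

So $U$ is attracting exactly when $s_1>\dots>s_m$. With $\rho=\max_i s_{i+1}/s_i$, the local convergence factor lies between $\rho^2$ and $(1+\rho^2)/2$. Plain power iteration has factor $\rho^2$.

> **Remark 2 (Existence of the scaling matters).** The Sinkhorn iterates of a triangular matrix tend to a diagonal one. If such limits were admitted as exact scalings, the Q factor of $M$ would be an additional fixed point. Theorem 2 shows that no finite alternating rule has additional fixed points.

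> **Takeaway: near equilibrium on a square matrix, exact or alternating ARO-Sinkhorn computes the polar factor, and does so no faster than power iteration.**

## 5 Must the Rotation Settle?

Power iteration on $MM^\top$ converges from almost every start when the singular values are distinct. ARO-Sinkhorn does not have this property.

**Theorem 3 (The published rule).** *Use the simultaneous rule with $L=5$. For every $p\ge2$ there is a nonempty open set of invertible $6\times6$ matrices for which $\Phi$ has an attracting orbit along which $Z$ has least period $p$.*

The proof obtains the quadratic family $z\mapsto z^2+c$ as a limit of the dynamics, and it relies on the scaling being unfinished. One might expect exact scaling to remove the cycles, since Theorem 2 then gives the same equilibria and stability types as power iteration. It does not.

**Theorem 4 (The exact rule).** *For every $K>1$ there are an integer $n$ and a nonempty open set of invertible $n\times n$ matrices for which the exact rule has an attracting orbit of period four, with $\|Z\|_{\rm op}>K$ at all four steps. For each of these matrices, the same holds for both finite rules when $L$ is sufficiently large.*

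A generic matrix in this set also satisfies the hypotheses of Theorem 2. The initial rotation then decides whether ARO converges to Muon.

> **Remark 3 (The single QR step is responsible).** Suppose $M$ is square and $R_{t+1}$ is instead an exact eigenbasis of $MD_tM^\top$. Then $X_{t+1}D_t^{1/2}$ has orthogonal rows, so $D_{t+1}=D_t^{1/2}$ is an exact column scaling. With this choice, $Z_{t+1}=\mathrm{Polar}(MD_t^{1/2})$ converges to $\mathrm{Polar}(M)$ from every $D_0$.

> **Remark 4 (Limitations).** The examples use widely separated scales, and we make no claim that they resemble training gradients. We do not treat rotations on the longer side of a matrix, and we report no experiments.

## 6 Related Works

**Rotated optimization.** The closest work is [2]. It proves the equivalence with Muon for row normalization, and observes numerically that Sinkhorn in the eigenbasis gives an orthogonal update. It does not analyze the fixed points of (1). SOAP [6] and Dion [7] use warm-started power steps in which the base optimizer does not reweight the matrix. Sun, Li and Lin [8] prove stationarity rates for Adam-type and truncated-sign updates under arbitrary rotations, which leaves open what a given rotation policy selects.

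**Normalization and leverage.** Aurora [9] combines diagonal rescaling with polar steps to remove uneven leverage from Muon's update. Corollary 1 shows that uneven leverage is also the only thing that separates an exact ARO-Sinkhorn equilibrium from Muon.

**Scaling and capacity.** Matrix scaling is classical [10, 11]. The functional in $\Delta$ comes from the work of Barthe [4] and Forster [5]. Capacity and radial isotropy were used to control distances between frames in [12, 13]. Theorem 1 applies this circle of ideas to the self-consistent scaling (2), whose output need not be orthogonal.

**Nonlinear eigenproblems.** Equation (2) is an eigenvector-dependent eigenproblem. Local rates for related iterations are studied in [14, 15]. The existence proof below is a standard mod 2 zero count [16].

## 7 Conclusion and Future Directions

With exact scaling, the equilibrium update of ARO-Sinkhorn is Muon's up to the Forster gap, but the iteration can avoid equilibrium forever. Three questions remain.

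- Which of $\Delta$, $\varepsilon$ and $\tau$ dominates in training, and which accounts for the reported speedup?
- Does the alternating rule with small $L$ have attracting cycles on square matrices?
- Does the iteration converge with high probability for random $M$?

# Appendix

## A Scaling Facts and Existence of Equilibria

Call $X$ *connected* if the bipartite graph of its nonzero entries is connected. We regard $D$ modulo scalars.

**Lemma A.** *Suppose $X$ is connected and has an exact scaling. Then the exact $D$ exists, is unique and is smooth near $X$. If $m=n$, the $D$ and $F$ of both finite rules converge to the exact ones in $C^1$ near $X$ as $L\to\infty$.*

*Proof.* Exact scalings correspond to the critical points $g=\log c$ of
$$\Psi(g)=\sum_i\log(Be^g)_i-\frac mn\sum_jg_j.$$
The Hessian is $\mathrm{Diag}(P^\top\mathbf 1)-P^\top P$, where $P$ is the row-stochastic normalization of $B\,\mathrm{Diag}(e^g)$. This is the Laplacian of a connected graph. Strict convexity modulo constants and the implicit function theorem give the first claim.

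Let $m=n$. The Sinkhorn–Knopp theorem [10] says that alternating normalization converges to the doubly stochastic scaling whenever one exists. By connectedness, the iterates of $\mathcal S$ converge modulo scalars from any positive start.

In logarithmic coordinates, the derivative of $\mathcal S$ at its fixed point is $P^\top P$, a strict contraction modulo constants. So after a fixed number of passes, the iterates for all nearby $X$ lie in a ball where $\mathcal S$ contracts uniformly. Differentiating the recursion in $X$ gives a contracting affine recursion with uniformly convergent coefficients, so the derivatives converge too.

For the simultaneous rule, $c_L$ is an iterate of $\mathcal S$ started at $c_0$ or $c_1$, and $r_L=1/(Bc_{L-1})$. The same argument applies. ∎

**Proof of Proposition 1.** For square $M$ and the exact rule, a singular basis is an equilibrium with $D=I$. In the other cases we first check that $D(R)$ is continuous on all of $O(m)$.

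This is clear for the finite rules. For the exact rule with $n>m$, Hadamard's inequality and Cauchy–Binet give
$$\Psi(g)\ge\log\sum_{|J|=m}\det(M_J)^2e^{\sum_{j\in J}g_j}-\frac mn\sum_jg_j .$$
All minors are nonzero, so the right side is coercive modulo constants. Hence $\Psi$ has a minimizer. Moreover $X$ is connected, since otherwise $\Psi$ would be affine along the indicator of the columns of one component. Lemma A gives continuity.

Let $\mathrm{off}$ set the diagonal of a matrix to zero, and put $\sigma(R)=\mathrm{off}(R^\top MD(R)M^\top R)$, normalizing $\det D=1$. For every signed permutation $\Pi$ we have $\sigma(R\Pi)=\Pi^\top\sigma(R)\Pi$. Thus $\sigma$ is a section of a vector bundle of rank $\binom m2$ over $O(m)$ modulo signed permutations, a closed manifold of the same dimension.

The section $\mathrm{off}(R^\top\mathrm{Diag}(1,\dots,m)R)$ of this bundle has exactly one zero, and that zero is transverse. So the top Stiefel–Whitney class is nonzero, and every continuous section vanishes somewhere [16]. A zero of $\sigma$ satisfies (2). ∎

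## B Proofs for Section 3

### B.1 Proof of Theorem 1

The plan is to bound $\det T$ by an entropy inequality, convert this into a trace bound, and then account for the lag.

**Step 1: the determinant.** Let $H=XDX^\top$, and let $a_i,d_j$ be the diagonal entries of $A,D$. Then $T_{ii}=a_iH_{ii}$. The matrix $Q_{ij}=X_{ij}^2d_j/H_{ii}$ has row sums one, and
$$F_{ij}^2=(a_i^2H_{ii})\,Q_{ij}\,d_j.$$
Assume $\varepsilon<\infty$ and take a balanced $P'$ attaining it. Both $P'$ and $Q$ have total mass $m$, so
$$0\le\mathrm{KL}(P'\|Q)=\varepsilon+\sum_i\log(a_i^2H_{ii})+\frac mn\sum_j\log d_j.$$
Hadamard's inequality gives $\prod_iH_{ii}\ge\det(MDM^\top)$. Therefore
$$2\log\det T\ge-\varepsilon-\frac mn\sum_j\log d_j+\log\det(MDM^\top)\ge\log\det(MM^\top)-\Delta-\varepsilon.$$

**Step 2: the trace.** Write $X=SO$, where $S=(XX^\top)^{1/2}$ and $O=R^\top\mathrm{Polar}(M)$. The matrix $N_0=S^{-1}T$ is a product of two positive definite matrices, so its eigenvalues are positive. By AM–GM and Step 1,
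$$\mathrm{tr}\,N_0\ge m\,e^{-(\Delta+\varepsilon)/(2m)}\ge m-\tfrac12(\Delta+\varepsilon).\tag{3}$$
Put $N=OF^\top=N_0\Theta$. Then $\langle Z,\mathrm{Polar}(M)\rangle=\mathrm{tr}\,N$. If $\tau=0$, then $N=N_0$, and (3) is the cosine bound.

**Step 3: the lag.** Let $e=\|Z-\mathrm{Polar}(M)\|_F=\|F-O\|_F$. Then $e^2=2m-2\,\mathrm{tr}\,N$ and $\|N-I\|_F\le e$. Since $\mathrm{tr}\,\Theta=m$,
$$\mathrm{tr}(\Theta^{-1}-I)=-\mathrm{tr}\big((\Theta-I)(\Theta^{-1}-I)\big)\le\tau^2.$$
Hence
$$\mathrm{tr}\,N_0=\mathrm{tr}\,N+\mathrm{tr}(\Theta^{-1}-I)+\mathrm{tr}\big((N-I)(\Theta^{-1}-I)\big)\le\mathrm{tr}\,N+\tau^2+e\tau.$$
With (3), this gives $(e-\tau)^2\le\Delta+\varepsilon+3\tau^2$. So $e\le\sqrt{\Delta+\varepsilon}+(1+\sqrt3)\tau$.

**Step 4: sharpness.** Take $m=1$ and $M=(\sqrt n,1,\dots,1)$. The exact update is $\mathbf 1^\top/\sqrt n$, and the cosine tends to $2^{-1/2}$ as $n\to\infty$. Here $e^{\Delta}$ is the ratio of the arithmetic to the geometric mean of the $M_j^2$, which tends to $2$. ∎

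### B.2 Proof of Corollary 1

The upper bound is Theorem 1. The lower bound is the reverse triangle inequality applied to each column.

For the expectation, let $\pi_J=\det(M_J)^2/\det(MM^\top)$ for $|J|=m$. By Cauchy–Binet and AM–GM,
$$\log\frac{\det(M\,\mathrm{Diag}(e^g)M^\top)}{\det(MM^\top)}=\log\sum_J\pi_Je^{\sum_{j\in J}g_j}\ge\operatorname*{avg}_J\log\Big(\tbinom nm\pi_J\Big)+\frac mn\sum_jg_j.$$
So $\Delta\le-\operatorname{avg}_J\log\big(\binom nm\pi_J\big)$.

The $\pi_J$ depend only on the row space, so we may take $M$ standard Gaussian. Then $\det(M_J)^2$ and $\det(MM^\top)$ are distributed as $\prod_{i=1}^m\chi_i^2$ and $\prod_{i=1}^m\chi^2_{n-m+i}$. Jensen's inequality and the digamma bound $\psi(x)\ge\log x-\frac1{2x}-\frac1{12x^2}$ give
$$\log i-\frac1i-\frac1{3i^2}\le\mathbb E\log\chi_i^2\le\log i.$$
Since $\binom nm=\prod_i(n-m+i)/i$, we obtain $\mathbb E\Delta\le\sum_{i=1}^m\big(\frac1i+\frac1{3i^2}\big)\le\log m+2$. ∎

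## C Proof of Theorem 2

**Step 1: the equilibria.** In a singular basis, row normalization already gives an orthogonal matrix. So $D\propto I$, condition (2) holds, and $Z=\mathrm{Polar}(M)$.

Conversely, an equilibrium of the exact rule has $Z=\mathrm{Polar}(M)$ by Corollary 1. Then $RTR^\top=MZ^\top=(MM^\top)^{1/2}$, so $R$ is a singular basis.

For the alternating rule, take $D=\mathrm{Diag}(d)$ with $d^2=\mathcal S^L(\mathbf 1)$. By (2), $XD^{1/2}=\Sigma O$ with $\Sigma$ positive diagonal and $O$ orthogonal. Let $\mathcal S_Q$ be the pass for the doubly stochastic matrix $Q=O\odot O$. Since $B=\Sigma^2QD^{-1}$, we have $\mathcal S(c)=d\odot\mathcal S_Q(c/d)$, and so
$$\mathcal S_Q^L(1/d)=d.$$

Entry $j$ of $\mathcal S_Q(c)$ is a harmonic mean of arithmetic means of $c$, in which $c_j$ has positive weight. It lies in $[\min c,\max c]$, and equals $\max c$ only if $c_j=\max c$. Thus $\max d\le1/\min d$ and $\min d\ge1/\max d$, which forces $\max d=\max(1/d)$. Tracing back through the passes, an index maximizing $d$ also maximizes $1/d$. So $d$ is constant and $X$ has orthogonal rows.

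For the simultaneous rule with equal column norms, $c_1\propto\mathbf 1$. For odd $L$ this gives $c_L\propto\mathcal S^{(L-1)/2}(\mathbf 1)=c_{L-1}$. The same argument identifies the equilibria, and $r_L=1/(Bc_{L-1})$ gives $F=O$.

**Step 2: linearizing the scaling.** Put $S=\mathrm{Diag}(s_i)$ and $O=V^\top$. We work to first order, with $R=U(I+\Omega)$ and $\Omega$ skew. After row normalization, $X$ becomes $(I+C)O$, where $C=-S^{-1}\Omega S$.

For $i>j$, let $\rho_{ij}=s_i/s_j$ and $y_{ij}=\Omega_{ij}/\rho_{ij}$. Then $C_{ij}=-y_{ij}$ and $C_{ji}=\rho_{ij}^2y_{ij}$. Regard $y$ as a symmetric matrix with zero diagonal, and define
$$(\mathcal Gy)_{ij}=(1-\rho_{ij}^2)y_{ij},\qquad\mathcal Bg=\mathrm{off}(O\,\mathrm{Diag}(g)O^\top).$$
Then $H:=(C+C^\top)/2=-\mathcal Gy/2$, and $\|\mathcal B\|\le1$ for the Frobenius norm.

Scaling the columns by $e^g$ and normalizing the rows gives $(I+C+\mathcal Bg)O$. Its log column norms are $\mathcal B^*(H+\mathcal Bg)$, and one pass subtracts this vector from $g$. Starting from $g=0$, after $L$ passes,
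$$\mathcal Bg=-\mathcal PH,\qquad\mathcal P=I-(I-\mathcal B\mathcal B^*)^L.$$
For the exact rule, which is smooth by Lemma A, we have $\mathcal B^*(H+\mathcal Bg)=0$. The same formula then holds with $\mathcal P$ the orthogonal projection onto the range of $\mathcal B$. In both cases $0\preceq\mathcal P\preceq I$.

**Step 3: linearizing QR.** Up to a diagonal factor on the right,
$$MF^\top=U\big(I+S(C^\top+\mathcal Bg)S^{-1}\big).$$
The new $\Omega$ has the same strictly lower part as this perturbation, so $y'_{ij}=\rho_{ij}^2y_{ij}+(\mathcal Bg)_{ij}$. The Jacobian is therefore $I-\mathcal N\mathcal G$, where $\mathcal N=I-\mathcal P/2$. It is similar to $I-\mathcal N^{1/2}\mathcal G\mathcal N^{1/2}$.

By Ostrowski's theorem [17, §4.5], the ordered eigenvalues of $\mathcal N^{1/2}\mathcal G\mathcal N^{1/2}$ are those of $\mathcal G$ times factors in $[\lambda_{\min}(\mathcal N),\lambda_{\max}(\mathcal N)]\subset[\frac12,1]$. ∎

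## D Proofs for Section 5

Both constructions find an attracting orbit of a limiting map and then use persistence. We also use the fact that, along corresponding cycles, maps $\iota\circ\psi$ and $\psi\circ\iota$ have return Jacobians with the same nonzero eigenvalues.

### D.1 Separating the row scales

Let $N$ be invertible, with its rows divided into consecutive blocks. Let $J$ multiply block $b$ by $\mu^{b-1}$, and put $M_\mu=JN$. Factor
$$NDN^\top=\Lambda(D)\,G(D)\,\Lambda(D)^\top,$$
with $\Lambda$ block unit lower triangular and $G$ block diagonal. Thus $\Lambda(D)^{-1}N$ is the block Gram–Schmidt orthogonalization of $N$ in the inner product $D$.

The **separated system** has state $(D_{t-1},E_t)$, where $E_t$ is block diagonal and orthogonal, modulo column signs. It evolves by
$$X_t=E_t^\top\Lambda(D_{t-1})^{-1}N,\qquad D_t=\text{column scaling of }X_t,\qquad E_{t+1}=\mathrm{QR}(G(D_t)E_t).\tag{4}$$
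We use it in two cases.

- For the exact rule, we require $X_t$ to be connected and to have an exact scaling.
- For the simultaneous rule with $L=5$, we set $D_t^2=\mathrm{Diag}(\mathcal S^2(c_1))$. Here $1/c_1$ lists the squared column norms of the first block, which we require to be positive.

**Lemma D.** *An attracting cycle of (4) gives an attracting cycle of $\Phi$ for $M_\mu$, for all small $\mu>0$. Along it, $R\to E_t$ and $J^{-1}R^\top M_\mu\to X_t$ as $\mu\to0$.*

*Proof.* Parametrize an open set of flags by pairs $(\Lambda,E)$, through the QR factorization $J\Lambda J^{-1}E=RT$. The triangular factor $T$ is smooth in $(\Lambda,E,\mu)$ up to $\mu=0$, where it equals $I$. The same is true of $J^{-1}TJ$. Moreover,
$$J^{-1}R^\top M_\mu=(J^{-1}TJ)\,E^\top\Lambda^{-1}N.$$
The exact $D$ and $F$ are unchanged by row scaling. For the five-step rule, row scaling enters only through $c_1$, which is given by the column norms of $M_\mu$. So in both cases $D$ and $F$ extend smoothly to $\mu=0$.

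By (1), the next flag is that of
$$J\,(NDN^\top)(J^2\Lambda J^{-2})\,JE.$$
Take the block LU factorization $(NDN^\top)(J^2\Lambda J^{-2})=\Lambda'U$. The next coordinates are $\Lambda'$ and $E'_b=\mathrm{QR}(U_{bb}E_b)$. These are smooth at $\mu=0$, where $\Lambda'=\Lambda(D)$ and $U_{bb}=G(D)_{bb}$. So the limiting map factors through $(D,E')$, and composing its two factors in the other order gives (4). ∎

### D.2 Proof of Theorem 3

Use six blocks of one row each, and take $N=\hat N\Pi$ with
$$\hat N=\begin{pmatrix}1&1&1&1&1&1\\0&1&1&0&0&1\\0&0&\nu&\nu&0&b\\0&0&\nu&0&1&a\\0&0&0&0&1&0\\0&0&0&0&0&1\end{pmatrix},\qquad\Pi=\mathrm{Diag}(1,\kappa,\kappa^2,\kappa^2,\kappa^3,\kappa^4),$$
where $b,\nu,\kappa>0$. The initial scaling $c_1$ cancels $\Pi$.

Write $D=\Pi^{-1}\mathrm{Diag}(\sqrt{\hat c})$. One step of (4) orthogonalizes the rows of $\hat N$ with weights $\Pi\,\mathrm{Diag}(\sqrt{\hat c})$. The new $\hat c$ is $\mathcal S^2(\mathbf 1)$ for the resulting matrix.

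**Step 1: let $\kappa\to0$.** The matrix $\Lambda$ is the unit lower LU factor of $\hat N\,\mathrm{Diag}(\sqrt{\hat c})\,\Pi\hat N^\top\Pi^{-1}$. This product is polynomial in $\kappa$. At $\kappa=0$ it is block upper triangular for the partition $1\,|\,2\,|\,3,4\,|\,5\,|\,6$, with positive definite diagonal blocks.

So $\Lambda$ is smooth at $\kappa=0$. Its only effect there is to subtract $\alpha$ times row 3 from row 4, where
$$\alpha=\big(1+\sqrt{\hat c_4/\hat c_3}\big)^{-1}.$$

**Step 2: let $\nu\to0$.** Rows 3 and 4 become $b\,e_6^\top$ and $e_5^\top+y\,e_6^\top$, where $y=a-b\alpha$. No row or column vanishes, so the passes remain smooth. With $\phi=y^2/(1+y^2)$, the squared column norms after row normalization are
$$\big(\tfrac16,\tfrac12,\tfrac12,\tfrac16,s_5,s_6\big),\qquad s_5=\tfrac{13}6-\phi,\quad s_6=\tfrac52+\phi.$$
In the second pass, rows 1 and 2 have squared norms $16+s_5^{-1}+s_6^{-1}$ and $4+s_6^{-1}$. Column 4 meets only row 1, and column 3 meets only rows 1 and 2. Hence
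$$\frac{\hat c_4}{\hat c_3}=2+\frac{12+s_5^{-1}}{4+s_6^{-1}}.\tag{5}$$
This has positive derivative in $\phi$, so the next $\alpha$ is a smooth function $\alpha(\phi)$ with $\alpha'<0$. The limiting system factors through the scalar map
$$y\mapsto a-b\,\alpha\big(y^2/(1+y^2)\big).$$

**Step 3: rescale.** Set $b=1/(\lambda|\alpha'(0)|)$, $a=b\alpha(0)+\lambda c$ and $y=\lambda z$. As $\lambda\to0$, the scalar map converges to $z\mapsto z^2+c$ in $C^1$ on compact sets.

This family has an attracting cycle of every least period $p$. For completeness, let $q_p(c)$ be the $p$-th iterate of $0$, and let $c^{(p)}$ be its smallest root in $[-2,0]$. Then $c^{(2)}=-1$. For $p\ge2$ we have $q_{p+1}(-2)=2$ and $q_{p+1}(c^{(p)})=c^{(p)}<0$, so $c^{(p+1)}<c^{(p)}$. At $c=c^{(p)}$ the critical point therefore has least period $p$, and its cycle has multiplier zero.

Fix this $c$, and choose $\lambda,\nu,\kappa,\mu$ sufficiently small, in that order. The cycle persists at each stage, and under small changes of $M$. The ratio $(Z_{14}/Z_{13})^2$ approximates (5), which takes $p$ distinct values on the cycle. So $Z$ has least period $p$. ∎

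### D.3 Proof of Theorem 4

The proof has three parts.

- We first balance groups of columns instead of single columns. The balance equations become Kirchhoff's current law on a graph.
- We build links whose current at one chosen time is any prescribed integer. Four spanning trees of links then satisfy the law at all four times.
- We pad with Hadamard rows, which turns group balance into balance of every column and preserves stability.

**The grouped system.** Assign each column of a matrix $N_0$ to a *node*. Modify (4) so that $D_t$ is constant on each node. It is determined by requiring that, after the rows of $X_tD_t$ are normalized, the squared entries at each node sum to that node's number of columns.

We take $N_0$ to be a direct sum of *devices*. A device is an invertible $k\times k$ matrix whose first column belongs to one node, its head, and whose other columns belong to another, its tail. It sees only the ratio $\delta_t$ of the head multiplier to the tail multiplier.

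The *odds* of one of its rows in $X_tD_t$ is the squared first entry divided by the squared norm of the other entries. With $\sigma(x)=x/(1+x)$, the device's *current* is
$$\sum_{\rm rows}\sigma(\text{odds})-1.$$
This is its excess mass at the head and its deficit at the tail. So group balance says that the currents form a circulation.

Time is taken modulo 4. Write $\delta_t=y_t\omega^{e_t}$, where $\omega\to\infty$, $y_t$ is near $1$, and $e$ is a fixed vector near
$$e^*=(0,-7,-8,11).$$
A row has *exponent* $\beta$ if its odds have order $\omega^{2\beta}$. In each case below with $\beta\ne0$, the odds or their reciprocal equal a negative power of $\omega$ times a function of the state that is bounded in $C^1$. Then $\sigma(\text{odds})$ tends to $0$ or $1$ in $C^1$. We list exponents at $e^*$. The signs of the nonzero ones are the same for nearby $e$.

**Step 1: two devices without internal state.** Take the rows $(s,1,\dots,1)$ and the coordinate vectors $2,\dots,k$, each in its own block, with $s=\omega^\gamma$. Gram–Schmidt with weights $(\delta_{t-1},1,\dots,1)$ fixes the first row. It turns the others into multiples of
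$$(-s,\,0,\dots,0,\ \delta_{t-1}s^2+j,\ \underbrace{-1,\dots,-1}_{j}),\qquad j=k-2,\dots,0.$$
The first row has exponent $e_t+\gamma$. The others have exponent $e_t-e_{t-1}-\gamma$, provided $k=2$ or $e_{t-1}+2\gamma>0$.

A **regulator** has $k=2$ and $\gamma=-e_0$. Its rows have exponents $(0,-7,-8,11)$ and $(-11,-7,-1,19)$. At $t=0$ the first row has odds exactly $y_0^2$. Its limiting currents are
$$\big(\sigma(y_0^2)-1,\,-1,\,-1,\,1\big).$$

A **reverse source** has size $k_-$ and $\gamma=9$. It is attached with head and tail exchanged, so it sees $-e$. Its first row has exponents $(9,16,17,-2)$, and the others have $(2,-2,-8,-28)$. In the original orientation, its limiting currents are
$$(1-k_-,\,0,\,0,\,1).$$

**Step 2: a delayed source.** This device is a single block of size $k=k_+$. Let $\gamma=-\frac18\sum_te_t$, and define the 4-periodic sequence $u_0=0$, $u_{t+1}=u_t+e_t+2\gamma$. At $e^*$ we have $\gamma=\frac12$ and $u=(0,1,-5,-12)$.

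Fix $\Gamma=\mathrm{Diag}(g_1,\dots,g_{k-1})$ with $g_1>\dots>g_{k-1}>1$, and put $b=\omega^{u_3}\mathbf 1$. The device and its Gram matrix are
$$\begin{pmatrix}\omega^\gamma&b^\top\Gamma^{-1/2}\\0&\Gamma^{1/2}\end{pmatrix},\qquad G_t=\begin{pmatrix}\delta_t\omega^{2\gamma}+b^\top\Gamma^{-1}b&b^\top\\b&\Gamma\end{pmatrix}.$$
Write its flag as $S_t\tilde E_t$, where $S_t=\mathrm{Diag}(\omega^{u_t},I)$. The rescaled flag $\tilde E_t$ is propagated by
$$S_{t+1}^{-1}G_tS_t=\begin{pmatrix}y_t+\omega^{2u_3+u_t-u_{t+1}}\mathbf 1^\top\Gamma^{-1}\mathbf 1&\omega^{u_3-u_{t+1}}\mathbf 1^\top\\\omega^{u_3+u_t}\mathbf 1&\Gamma\end{pmatrix}\longrightarrow\begin{pmatrix}y_t&[t=2]\,\mathbf 1^\top\\0&\Gamma\end{pmatrix}.\tag{6}$$

For $y\equiv1$, the product of the four limits has eigenvalues $g_1^4>\dots>g_{k-1}^4>1$. Its ordered eigenflag is therefore attracting. At each time, this flag is spanned in order by
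$$(z_1,o_1),\ \dots,\ (z_{k-1},o_{k-1}),\ (1,0).$$
Here $o_i$ is the standard basis, and $z_i>0$ is the periodic solution of $z_i\mapsto(z_i+[t=2])/g_i$. Nearby flags are smoothly parametrized by nearby $z_i$ and nearby orthonormal $o_i$.

Put $p=\omega^{u_t}$ and $\zeta_i=\sum_{l<i}z_lo_l$. The Gram–Schmidt vectors of $S_t\tilde E_t$ are proportional to $(1,w_i)$, where
$$w_i=\frac{(1+p^2\|\zeta_i\|^2)\,o_i-p^2z_i\zeta_i}{pz_i}\quad(i<k),\qquad w_k=-p\,\zeta_k.$$
Row $i$ has odds $\delta_t^2\omega^{2\gamma}/\|\Gamma^{1/2}w_i+\Gamma^{-1/2}b\|^2$.

The vector $w_i$ has exact order $p^{-1}$ for $i=1$, order $\max(p,p^{-1})$ for $1<i<k$, and order $p$ for $i=k$. The term in $b$ is of lower order except when $(i,t)=(k,3)$. In that case we need only an upper bound on the denominator. The exponents are as follows.

| Row | Exponent | $t=0$ | $t=1$ | $t=2$ | $t=3$ |
|---|---|---|---|---|---|
| first | $e_t+\gamma+u_t$ | 0.5 | −5.5 | −12.5 | −0.5 |
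| middle | $e_t+\gamma-\lvert u_t\rvert$ | 0.5 | −7.5 | −12.5 | −0.5 |
| last | $e_t+\gamma-u_t$ | 0.5 | −7.5 | −2.5 | ≥ 23.5 |

The limiting currents are $(k_+-1,-1,-1,0)$.

**Step 3: links.** A *link* consists of two regulators, one reverse source and one delayed source, all between the same two nodes. Its limiting currents are
$$\big(k_+-k_--1+[2\sigma(y_0^2)-1],\ -3,\ -3,\ 3\big).\tag{7}$$
At $y_0=1$, the first entry can be made any integer, with $k_\pm>K^2$. The other entries do not depend on $k_\pm$.

Replacing $\omega$ by a positive power of itself rescales $e$. So links exist for all $e$ in a nonempty open cone $\mathcal U_0\subset\mathbb R^4$. Shifting time gives cones $\mathcal U_a$, $a\in\mathbb Z_4$, whose links are adjustable at time $a$.

**Step 4: four spanning trees.** Call $x,x'\in\mathbb R^4$ *$a$-adjacent* if $x-x'\in\pm\mathcal U_a$. We need a finite set that is connected under each of these four relations.

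Every point $x$ of the closed unit ball has an $a$-neighbor in the ball. This is clear for interior points. On the sphere, take $v\in\mathcal U_a$ with $\langle v,x\rangle\ne0$ and move inward along $\pm v$.

Neighbor sets are relatively open, so graph components are relatively open. The ball is therefore a single component. By compactness, the neighbor sets of finitely many points cover it. Join those points by finite paths. The union of the resulting sets over all $a$ is the required set $\{P_j\}$. For each $a$, choose a spanning tree $\mathcal T_a$ of its $a$-adjacency graph.

**Step 5: a cycle of the grouped system.** Use the $P_j$ as nodes, and write the multiplier at node $j$ as $\omega^{P_{j,t}}e^{\theta_{t,j}}$. Place a link adjustable at time $a$ on each edge of $\mathcal T_a$, suitably oriented.

At time $t$, the links of the other three trees carry fixed integer limiting currents. There is a unique flow on $\mathcal T_t$ that completes them to a circulation, and it is integral. Choose the sizes $k_\pm$ on $\mathcal T_t$ to realize this flow. By (7), the choices for different $t$ do not interfere.

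The limiting balance equations at time $t$ now say that the flow $2\sigma(y_t^2)-1$ on $\mathcal T_t$ is a circulation. On a tree this forces $y_t=1$ on every edge, so $\theta_t$ is constant. This solution is nondegenerate modulo constants and does not depend on the state.

By the implicit function theorem, the grouped system converges locally in $C^1$ to the map that sets $\theta_t=0$ and applies the limits (6). Hence it has an attracting 4-cycle for large $\omega$.

At each time, some delayed source has more than $K^2$ normalized rows tending, up to sign, to one coordinate vector. So for large $\omega$ the normalized matrix has spectral norm above $K$ at all four times.

Let $q$ be a power of two that is at least the number of columns at any node. The argument is unchanged if every device is replaced by $q$ copies. By local uniqueness of the cycle, all copies of a device are in the same state. Let $N_0$ be this replicated matrix, let $n_j\le q^2$ be its number of columns at node $j$, and fix $\omega$.

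**Step 6: balancing every column.** Let $H$ be the $\pm1$ Sylvester–Hadamard matrix of order $q$, and let $h>q^2$ be a power of two. Give each node $h$ new columns. To copy $c$ of the $a$-th old column at a node, assign the row vector
$$v_{a,c}=h^{-1/2}H_{ca}\;H_{a,:}\otimes H_{c,:}\otimes\mathbf 1^\top\in\mathbb R^h.$$
Up to sign, these are distinct rows of a normalized Hadamard matrix. For every coordinate $l$,
$$\sum_cv_{a,c}(l)\,v_{a',c}(l)=\frac qh\,[a=a'].\tag{8}$$
Let $V$ collect these vectors over all nodes, and let $V'$ collect the remaining Hadamard rows. Set
$$N=\begin{pmatrix}N_0V\\V'\end{pmatrix},$$
keeping the blocks of $N_0$ and making each row of $V'$ its own block.

When $D$ is constant on nodes, (4) acts on the upper rows as the grouped system does, and it leaves $V'$ unchanged. By (8) and group balance, the normalized upper rows give squared mass $n_j/h$ to each column of node $j$. The rows of $V'$ give $1-n_j/h$. So the grouped cycle is a cycle of (4) for the exact rule. Each $X_t$ is connected, because $V'$ joins the columns within a node and the regulators join the nodes.

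**Step 7: stability after padding.** Linearize around the cycle. Split the perturbation of $\log D_t$ into its node means and a remainder $g_t^\perp$, and put $a_t=\|g_t^\perp\|_\infty$. Let $\xi_t$ consist of the flag perturbations at time $t$ and the node means at time $t-1$, modulo a common constant. Implied constants below do not depend on $h$.

The upper flags and the node totals of the upper rows depend on $D$ only through $VDV^\top$ and $VD^2V^\top$, by formulas independent of $h$. Also $\|V\,\mathrm{Diag}(g_t^\perp)V^\top\|\le a_t$. Each padding row stays inside its node under Gram–Schmidt, so the padding contributes a constant to each node total. Summing the balance equations over each node gives
$$\xi_{t+1}=\mathcal M_t\xi_t+O(a_{t-1}+a_t),\tag{9}$$
where $\mathcal M_t$ is the Jacobian of the grouped system.

Now fix a column $l$ at node $j$. The padding rows of $X_t$ are proportional to $o_iD_{t-1}^{-1/2}$, with $o_i$ orthonormal. Their normalized mass in column $l$ is
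$$\sum_i\frac{o_{il}^2e^{w_l}}{\sum_{l'}o_{il'}^2e^{w_{l'}}},\qquad w=2\log D_t-\log D_{t-1}.$$
On the cycle, $o_{il}^2=1/h$ for the rows of this node. In general,
$$\sum_io_{il}^2=1-(D_{t-1})_{ll}\,V_{:,l}^\top(VD_{t-1}V^\top)^{-1}V_{:,l},\qquad\|V_{:,l}\|^2=n_j/h.$$
So the first variation of the padding mass is $(1-n_j/h)(2g_t^\perp-g_{t-1}^\perp)_l+O(a_{t-1}/h)$.

The mass from the upper rows is a quadratic form in $V_{:,l}$, so its variation carries a factor $1/h$. The balance equation for column $l$ therefore gives
$$\|2g_t^\perp-g_{t-1}^\perp\|_\infty=O(h^{-1})\big(\|\xi_t\|+\|\xi_{t+1}\|+a_{t-1}+a_t\big).\tag{10}$$

Choose norms, periodic in $t$, in which every $\mathcal M_t$ is a strict contraction. For large $h$, (9) and (10) give $a_t\le\frac23a_{t-1}+O(h^{-1})\|\xi_t\|$. It follows that $\|\xi_t\|+\sqrt h\,a_{t-1}$ contracts by a fixed factor at each step. So the cycle of (4) is attracting.

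**Step 8: conclusion.** Fix such an $h$ and apply Lemma D. For small $\mu$, the exact rule for $M_\mu$ has an attracting cycle with $\|Z\|_{\rm op}=\|F\|_{\rm op}>K$. Its four column scalings are pairwise non-proportional, because the entries of $e^*$ are distinct. So its least period is four.

The cycle and the strict inequality persist under small changes of $M$. By Lemma A, they also persist for both finite rules when $L$ is large. ∎
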